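\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title[Consistency of estimators of conditional inequality curves]
{Consistency of estimators of conditional inequality curves and measures via the sign of the quantile score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the paper a short proof is given of the consistency theorem of Jokiel-Rokita, Pi\k{a}tek and Topolnicki for estimators of conditional inequality curves and measures based on quantile regression and isotonic regression.
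The only limit theorem used is the law of large numbers for ordinary sample means.
The convergence obtained is almost sure, and no conditional density is required.
Moreover, it is settled in what sense the sample size and the number of quantile orders may tend to infinity.
If both grow without restriction and the extreme orders enter the isotonic regression, the statements about the isotonic estimators are shown to be false in general, and true when the transformed response has a finite mean.
All the other cases are proved without any additional assumption.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Income inequality may change with a continuous covariate, for example, with the length of employment.
To describe such changes, Jokiel-Rokita, Pi\k{a}tek and Topolnicki \cite{JPT} introduced conditional versions of two quantile inequality curves (see also Prendergast and Staudte \cite{Prendergast2018}).
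For the quantile function $Q$ of a positive random variable and $p\in(0,1)$, these curves are given by
\begin{equation}\label{e:curves}
qZ(p;Q)=1-\frac{Q\left(\tfrac p2\right)}{Q\left(\tfrac{1+p}2\right)},
\qquad
qD(p;Q)=1-\frac{Q\left(\tfrac p2\right)}{Q\left(1-\tfrac p2\right)},
\end{equation}
and their integrals serve as inequality measures.
In \cite{JPT} a conditional quantile function is estimated by quantile regression on a grid of orders, followed by isotonic regression of each coefficient.
The main result, Theorem 3.1 there, asserts the consistency of the resulting estimators.
Its proof takes the pointwise consistency of quantile regression from \cite{Angrist2006} and continues with two case analyses, one for interpolation and one for isotonic regression.

To the best of our knowledge, the shortest route to this theorem offered by the literature combines two known results.
The first is the uniform consistency of regression quantiles, proved by Angrist et al.\ \cite{Angrist2006} (see also \cite{Bassett1986}).
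The second says that isotonic regression does not increase the maximal error (see \cite{Robertson1988}, \cite{Yang2019}, or Theorem 1 of Westling et al.\ \cite{Westling2020}).
Most of the work lies in the first result, which is obtained by the convexity method (see, for example, \cite{Hjort1993}, \cite{Kato2009} or \cite{Brunel2025}).
One introduces a centred population risk, differentiates it under the expectation to identify its minimiser, proves that the empirical risk converges to it uniformly on compact sets, and localises the empirical minimisers.

In this paper, we give a self-contained proof which needs no population risk, no differentiation under the expectation, and no uniform law of large numbers or convergence theorem for convex functions.
The sample score at any fixed point determines a half-space that cannot contain the estimator.
Finitely many such half-spaces exclude everything outside a small ball, for all orders in a compact interval at once.
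Isotonic regression is then handled by a single perturbation of the minimiser.

The underlying ideas are classical.
Testing a solution against a monotone map at other points is the device of Minty \cite{Minty1962} (for monotone maps in estimation, see \cite{Ritov1987} and \cite{Juditsky2019}), and finite covers in consistency proofs go back to Wald \cite{Wald1949}.
Lemma \ref{lem:iso} is a known consequence of the min-max formula \cite{Robertson1988}, and we apply it in the same way as Yang and Barber \cite{Yang2019} apply their window bounds.
The contribution here is the short argument built from these ideas, together with Theorem \ref{thm:full}, which treats the one reading of the original statement that is not true in general.

Section \ref{sec:estimation} recalls the model and the estimators.
The theorems are stated and compared with \cite{JPT} in Section \ref{sec:properties}.
Section \ref{sec:conclusion} gives conclusions, and all proofs are in the Appendix.

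\section{Estimation of conditional quantile functions and inequality curves}\label{sec:estimation}

Let $Y$ be a positive random variable and let $X$ be a vector of covariates with values in $\mathcal X\subset\{1\}\times[0,\infty)^d$, where the leading coordinate corresponds to the intercept.
For each $x\in\mathcal X$, the distribution function of $Y|X=x$ is assumed to be continuous and increasing on $(0,\infty)$.
Let $Z=\psi(Y)$, where $\psi$ is known, continuous and strictly increasing on $(0,\infty)$.
In the model of \cite{JPT}, the quantile function of $Y|X=x$ equals
\begin{equation}\label{e:model}
Q_x(p)=\psi^{-1}\bigl(x^\top\beta(p)\bigr),
\end{equation}
where the coordinates $\beta_0,\ldots,\beta_d$ of $\beta$ are continuous and nondecreasing on $(0,1)$.

Given observations $(Z_k,X_k)$, $k=1,\ldots,n$, denote by $\hat\beta_n(p)$ the regression quantile of Koenker and Bassett \cite{Koenker1978}, that is, any minimiser over $b\in\R^{d+1}$ of
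\begin{equation*}
L_n(b,p)=\frac1n\sum_{k=1}^n\rho_p(Z_k-X_k^\top b),
\qquad
\rho_p(u)=\max\{pu,(p-1)u\}.
\end{equation*}

Fix $\eta\in(0,\frac12)$.
For each $m$ choose nodes $0<p_1<\ldots<p_{m-1}<1$ in such a way that their largest spacing tends to $0$ and $[\eta,1-\eta]\subset[p_1,p_{m-1}]$ for large $m$.
The main example, suitable for every $\eta$, is the \textbf{full grid} $p_j=j/m$.
We call the grid \textbf{trimmed} if its nodes stay in one compact subinterval of $(0,1)$ for all $m$.

The estimator $\hat\beta^{(m,n)}$ interpolates linearly between the values $\hat\beta_n(p_j)$.
To obtain the estimator $\tilde\beta^{(m,n)}$, each coordinate sequence $y_j=\hat\beta_{n,i}(p_j)$ is first replaced by its isotonic regression, i.e., by the nondecreasing sequence $(\tilde y_j)$ which minimises
\begin{equation}\label{e:iso}
\sum_{j=1}^{m-1}w_j(\tilde y_j-y_j)^2
\end{equation}
for given weights $w_j>0$.
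Substituting these two estimators into \eqref{e:model} gives $\hat Q_x^{(m,n)}$ and $\tilde Q_x^{(m,n)}$, and then \eqref{e:curves} gives the estimators of the curves.
If an argument falls outside the domain of $\psi^{-1}$, the estimation error is counted as infinite.

\section{Properties of the estimators}\label{sec:properties}

The assumptions of \cite{JPT} are as follows, with $\|\cdot\|$ the Euclidean norm.
\begin{enumerate}[label=(A\arabic*)]
\item The pairs $(Z_k,X_k)$, $k=1,2,\ldots,$ are independent copies of $(Z,X)$.
\item Almost surely, $Z$ has a conditional density given $X$.
\item $\E\|X\|<\infty$, and for each $p\in(0,1)$ the score
\begin{equation*}
g(b,p)=\E\bigl\{[\ind(Z\le X^\top b)-p]X\bigr\}
\end{equation*}
vanishes at exactly one point $b$.
\end{enumerate}
The point in (A3) is $\beta(p)$, because $P(Z\le X^\top\beta(p)\,|\,X)=p$.

An error $R_{m,n}\ge0$ can vanish for $m,n\to\infty$ in two senses.
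We speak of the \textbf{iterated limit} if $\lim_{m}\limsup_{n}R_{m,n}=0$, and of the \textbf{joint limit} if $R_{m,n}\to0$ as $\min\{m,n\}\to\infty$.
In both senses, almost sure convergence implies convergence in probability.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A3)}.
For any grid and any weights, the following statements hold almost surely in the iterated limit, where $x\in\mathcal X$ and $Q_x^*$ stands for either $\hat Q_x^{(m,n)}$ or $\tilde Q_x^{(m,n)}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\hat\beta^{(m,n)}\to\beta$ uniformly on $[\eta,1-\eta]$;
\item $\tilde\beta^{(m,n)}\to\beta$ uniformly on $[\eta,1-\eta]$;
\item $Q_x^*\to Q_x$ uniformly on $[\eta,1-\eta]$;
\item $qZ(\cdot;Q_x^*)\to qZ(\cdot;Q_x)$ uniformly on $[2\eta,1-2\eta]$, if $\eta<\frac14$;
\item $\int_{2\eta}^{1-2\eta}qZ(p;Q_x^*)\,dp\to\int_{2\eta}^{1-2\eta}qZ(p;Q_x)\,dp$, if $\eta<\frac14$.
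\end{enumerate}
They also hold almost surely in the joint limit: for $\hat\beta^{(m,n)}$ and $\hat Q_x^{(m,n)}$ on any grid, and for $\tilde\beta^{(m,n)}$ and $\tilde Q_x^{(m,n)}$ on any trimmed grid.
Throughout, $qZ$ may be replaced by $qD$.
\end{theorem}

\begin{remark}\label{rem:reading}
Theorem 3.1 of \cite{JPT} asserts (i)--(v) in probability, under (A1)--(A3), for the full grid.
Its proof of (i) announces the joint limit, but then works with one fixed grid and chooses $n$ after $m$, which gives the iterated limit.
Its proof of (ii) performs the isotonic regression on nodes running from $\eta$ to $1-\eta$, that is, on a trimmed grid.
Theorem \ref{thm:main} needs neither restriction for $\hat\beta^{(m,n)}$, and either one of them suffices for $\tilde\beta^{(m,n)}$.
The next theorem shows that no proof can remove both under (A1)--(A3) alone.
\end{remark}

\begin{theorem}\label{thm:full}
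Consider the full grid with the weights $w_j=1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a model satisfying \textup{(A1)--(A3)} in which each of \textup{(ii)--(v)} fails for the isotonic estimators along $m=n+1$, even in probability.
\item If \textup{(A1)} and \textup{(A3)} hold and $\E|Z|<\infty$, then all of \textup{(i)--(v)} hold almost surely in the joint limit, for both $qZ$ and $qD$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\psi=\log$ the condition in (b) reads $\E|\log Y|<\infty$, so the mean of $Y$ may be infinite.
It is satisfied in the simulation study of \cite{JPT}.
\end{remark}

\section{Conclusions and some prospects}\label{sec:conclusion}

The consistency of the estimators of conditional inequality curves and measures was derived from two inequalities for the quantile score and one for isotonic regression.
We also showed that, under very heavy tails, a single observation can flatten the whole isotonic estimate of a slope.
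Trimming the grid removes this effect for every distribution in the model.
For the full grid a finite mean of $Z$ is sufficient, and the weakest sufficient tail condition remains to be found.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

For a compact interval $J\subset(0,1)$, denote
\begin{equation*}
\Delta_n(J)=\sup_{p\in J}\|\hat\beta_n(p)-\beta(p)\|.
\end{equation*}

\begin{lemma}\label{lem:qr}
Under \textup{(A1)} and \textup{(A3)}, $\Delta_n(J)\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $g_n(b,p)=\frac1n\sum_{k=1}^n[\ind(Z_k\le X_k^\top b)-p]X_k$.
Averaging the inequality $\rho_p(u')-\rho_p(u)\ge[p-\ind(u\le0)](u'-u)$ over the sample gives, for all $b$ and $p$,
\begin{equation}\label{e:sample}
g_n(b,p)^\top\bigl(\hat\beta_n(p)-b\bigr)\le L_n(\hat\beta_n(p),p)-L_n(b,p)\le0.
\end{equation}
On the other hand, since $g(\beta(p),p)=0$, for $b\ne\beta(p)$ we have
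\begin{equation}\label{e:population}
g(b,p)^\top\bigl(b-\beta(p)\bigr)
=\E\bigl\{[\ind(Z\le X^\top b)-\ind(Z\le X^\top\beta(p))]\,X^\top(b-\beta(p))\bigr\}>0.
\end{equation}
Indeed, the integrand is positive whenever the two indicators differ.
If they agreed almost surely, then $g(b,p)=0$, contrary to (A3).

Fix $\varepsilon>0$.
On the compact set $K=J\times\{v\in\R^{d+1}\colon\|v\|=\varepsilon\}\times[0,1]$ consider the continuous functions
\begin{equation*}
h_b(p,v,t)=g(b,p)^\top\bigl[v+t(\beta(p)-b)\bigr],\qquad b\in\R^{d+1}.
\end{equation*}
At each point of $K$ one of them is positive: for $b=\beta(p)+v/2$ the bracket equals $(2-t)(b-\beta(p))$, and \eqref{e:population} applies.
By compactness, there are a finite set $B$ and $c>0$ such that $\max_{b\in B}h_b\ge2c$ on $K$.
Each $g_n(b,p)$ is an affine function of $p$ whose coefficients are sample means.
Hence, by the strong law of large numbers, almost surely for all large $n$,
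\begin{equation}\label{e:cover}
\max_{b\in B}\,g_n(b,p)^\top\bigl[v+t(\beta(p)-b)\bigr]\ge c
\qquad\text{for all }(p,v,t)\in K.
\end{equation}
Suppose that $\|\hat\beta_n(p)-\beta(p)\|\ge\varepsilon$ for such an $n$ and some $p\in J$.
Choose $t\in(0,1]$ so that $v=t(\hat\beta_n(p)-\beta(p))$ has norm $\varepsilon$.
The bracket in \eqref{e:cover} becomes $t(\hat\beta_n(p)-b)$, which contradicts \eqref{e:sample}.
Thus $\Delta_n(J)\le\varepsilon$ for all large $n$.
\end{proof}

We write $\bar y_{s:k}$ for the mean of $y_s,\ldots,y_k$ with the weights $w_s,\ldots,w_k$.

\begin{lemma}\label{lem:iso}
Let $(\tilde y_j)$ be the isotonic regression of $(y_j)$.
For any $j\le k$ there are $s\le j$ and $u\ge k$ such that $\tilde y_j\le\bar y_{s:k}$ and $\tilde y_k\ge\bar y_{j:u}$.
\end{lemma}

\begin{proof}
Let $s$ be the first index with $\tilde y_s=\tilde y_j$.
Lowering $\tilde y_s,\ldots,\tilde y_k$ by a small common amount preserves monotonicity, so it cannot decrease \eqref{e:iso}.
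Therefore
$\sum_{l=s}^kw_ly_l\ge\sum_{l=s}^kw_l\tilde y_l\ge\tilde y_j\sum_{l=s}^kw_l$.
For the second inequality, let $u$ be the last index with $\tilde y_u=\tilde y_k$ and raise $\tilde y_j,\ldots,\tilde y_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $I=[\eta,1-\eta]$ and $I'=[\frac\eta2,1-\frac\eta2]$, and fix a coordinate $i$.
For large $m$, every $p\in I$ lies between two consecutive nodes belonging to $I'$.
So any function $f$ that is linear between the nodes satisfies
\begin{equation}\label{e:interp}
\sup_{p\in I}|f(p)-\beta_i(p)|\le\max_{p_j\in I'}|f(p_j)-\beta_i(p_j)|+\omega_m,
\end{equation}
where $\omega_m$ is the largest increment of $\beta_i$ between consecutive nodes in $I'$.
By uniform continuity, $\omega_m\to0$.

(i) For $f=\hat\beta_i^{(m,n)}$ the maximum in \eqref{e:interp} is at most $\Delta_n(I')$.
This bound is free of $m$ and tends to $0$ by Lemma \ref{lem:qr}.

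(ii) By Lemma \ref{lem:iso} with $k=j$, we have $\min_{l\ge j}y_l\le\tilde y_j\le\max_{l\le j}y_l$.
Since $\beta_i$ is nondecreasing, for $f=\tilde\beta_i^{(m,n)}$ the maximum in \eqref{e:interp} is thus at most $\Delta_n([p_1,p_{m-1}])$.
By Lemma \ref{lem:qr}, this bound tends to $0$ for each $m$, and it does so uniformly in $m$ if the grid is trimmed.

(iii) The values $x^\top\beta(p)$, $p\in I$, form a compact subset of the open interval $\psi((0,\infty))$.
On a compact neighbourhood of this subset, $\psi^{-1}$ is defined and uniformly continuous.
Hence (iii) follows from (i) and (ii), in either sense of the limit.

(iv) For $p\in[2\eta,1-2\eta]$, the orders $\frac p2$, $\frac{1+p}2$ and $1-\frac p2$ belong to $I$.
On $I$ we have $0<Q_x(\eta)\le Q_x\le Q_x(1-\eta)$, so by (iii) both ratios in \eqref{e:curves} converge uniformly.

(v) This follows by integrating (iv).
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}

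\begin{proof}[Proof of part \textup{(a)}]
Let $U$ be uniform on $(0,1)$ and let $D$ be uniform on $\{0,1\}$ and independent of $U$.
Take $\psi=\log$, $X=(1,D)^\top$ and $Z=X^\top\beta(U)$, where
\begin{equation*}
\beta_0(p)=e^{1/(1-p)}-e^{1/p},\qquad\beta_1(p)=p.
\end{equation*}
Both conditional distributions of $Z$ have positive densities on $\R$.
The equation $g(b,p)=0$ says that $b_0$ and $b_0+b_1$ are their quantiles of order $p$.
Thus the model assumptions and (A1)--(A3) hold.

Let $G_n$ be the event that one observation has $D_k=0$ and $U_k>1-\frac1{2n}$, all the others have $U_k\in[\frac1n,1-\frac1n]$, and each of the groups $D_k=0$ and $D_k=1$ has at least two members.
Then
\begin{equation*}
P(G_n)=\tfrac14\left(1-\tfrac2n\right)^{n-1}+o(1)\to\tfrac14e^{-2}>0.
\end{equation*}
On $G_n$ the exceptional observation satisfies $Z_k\ge e^{2n}-e^2$, and the others satisfy $|Z_k|\le M:=e^n+1$.

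Let $m=n+1$, so that there are $n$ nodes.
The function $L_n$ splits over the two groups.
Hence $y_j=\hat\beta_{n,1}(p_j)$ equals $a_j'-a_j$, where $a_j$ and $a_j'$ are sample quantiles of order $p_j$ in the groups $0$ and $1$, respectively.
The sequence $(a_j)$ is nondecreasing and, as $m>n$, it runs from the minimum of its group to the maximum.
For $1<s\le n$,
\begin{equation*}
\bar a_{s:n}-\bar a_{1:s-1}\ge\frac{a_n-a_s}n+\frac{a_s-a_1}n=\frac{a_n-a_1}n.
\end{equation*}
Therefore, on $G_n$ and for large $n$,
\begin{equation*}
\bar y_{s:n}-\bar y_{1:s-1}\le2M-\frac{e^{2n}-e^2-M}n<0 .
\end{equation*}
It follows that $\bar y_{s:n}\le\bar y_{1:n}\le\bar y_{1:u}$ for all $s$ and $u$.
Lemma \ref{lem:iso} now gives $\tilde y_n\le\bar y_{1:n}\le\tilde y_1$, so $\tilde\beta_1^{(m,n)}$ is constant.
Since $\beta_1(p)=p$, statement (ii) fails.

Let us index the quantile functions by the value of $D$.
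On $G_n$ the ratio $\tilde Q_1^{(m,n)}/\tilde Q_0^{(m,n)}$ is constant, so the two estimated $qZ$ curves coincide.
In contrast, $Q_1(p)/Q_0(p)=e^p$ and $qZ(p;Q_1)>qZ(p;Q_0)$ for all $p\in(0,1)$.
Hence each of (iii)--(v) fails for at least one of the two values of $x$.
\end{proof}

The failure of (ii) is not caused by the singularity of the logarithm at $0$.
The same argument works for $\psi(y)=y$ and $\beta_0(p)=e^{1/(1-p)}-e$.

\begin{proof}[Proof of part \textup{(b)}]
Only (ii) has to be proved, because (iii)--(v) follow from (i) and (ii) as before.
We will show that, almost surely,
\begin{equation}\label{e:mean}
A_n:=\sup_{m\ge2}\frac1m\sum_{j=1}^{m-1}\|\hat\beta_n(j/m)-\beta(j/m)\|\to0.
\end{equation}
To see that this is enough, let $0<\gamma<\frac\eta2$ and $p_j\in I'$.
Apply Lemma \ref{lem:iso} to the pairs of indices $(j,j+\lfloor\gamma m\rfloor)$ and $(j-\lfloor\gamma m\rfloor,j)$.
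The resulting means have more than $\gamma m$ terms, so
\begin{equation*}
\beta_i(p_j-\gamma)-A_n/\gamma\le\tilde\beta_i^{(m,n)}(p_j)\le\beta_i(p_j+\gamma)+A_n/\gamma .
\end{equation*}
Inserting this into \eqref{e:interp}, and letting $m,n\to\infty$ and then $\gamma\to0$, we obtain (ii).

To prove \eqref{e:mean}, we bound the extreme regression quantiles by means of the mean residual $r_n(p)=\bar Z_n-\bar X_n^\top\hat\beta_n(p)$, where $\bar Z_n$ and $\bar X_n$ are the sample means.
Take $J=\{\frac12\}$, $\varepsilon=1$ and $t=0$ in \eqref{e:cover}.
Almost surely for large $n$, we get $c\|v\|\le\max_{b\in B}g_n(b,\frac12)^\top v$ for all $v$.
Put $v=\hat\beta_n(p)$, and use \eqref{e:sample} with the identity $g_n(b,\frac12)=g_n(b,p)+(p-\frac12)\bar X_n$.
For large $n$ and all $p\in(0,1)$, this yields
\begin{equation*}
c\|\hat\beta_n(p)\|
\le\max_{b\in B}g_n(b,p)^\top b+\left(\tfrac12-p\right)\bigl(r_n(p)-\bar Z_n\bigr)
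\le C+\left(\tfrac12-p\right)r_n(p),
\end{equation*}
where $C=1+\E|Z|+\E\|X\|\max_{b\in B}\|b\|$.
Dividing by $|\frac12-p|$, we get
\begin{equation}\label{e:residual}
2c\|\hat\beta_n(p)\|\le4C\pm r_n(p),
\end{equation}
with the upper sign for $p\le\frac14$ and the lower sign for $p\ge\frac34$.

Next we compare the optimal losses at neighbouring orders, an argument familiar from the monotonicity of $\bar X_n^\top\hat\beta_n(p)$ in $p$, due to Bassett and Koenker \cite{Bassett1982}.
Let $V_n(q)=\inf_bL_n(b,q)\ge0$ for $q\in[0,1]$.
Since $\rho_q(u)=\rho_p(u)+(q-p)u$, we have $V_n(q)\le V_n(p)+(q-p)r_n(p)$.
In particular,
\begin{equation}\label{e:telescope}
\pm\tfrac1m\,r_n(p_j)\le V_n(p_j)-V_n\left(p_j\mp\tfrac1m\right).
\end{equation}
Fix a rational $\delta\in(0,\frac14)$ and a positive integer $T$.
Evaluating $L_n$ at $b=(-T,0,\ldots,0)^\top$ for $p<\delta$, and at $b=(T,0,\ldots,0)^\top$ for $p>1-\delta$, shows that for these $p$
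\begin{equation*}
V_n(p)\le W_n:=\frac1n\sum_{k=1}^n\bigl[\delta(|Z_k|+T)+(|Z_k|-T)_+\bigr].
\end{equation*}
Each of the intervals $(0,\delta)$ and $(1-\delta,1)$ contains at most $\delta m$ nodes.
Sum \eqref{e:residual} over each of them.
The bounds \eqref{e:telescope} telescope, so for large $n$ and all $m$,
\begin{equation*}
\frac1m\sum_{p_j\notin[\delta,1-\delta]}\|\hat\beta_n(p_j)\|\le\frac{4C\delta+W_n}c .
\end{equation*}
Almost surely, $W_n\to W:=\delta(\E|Z|+T)+\E(|Z|-T)_+$.
Letting $n\to\infty$ with $m$ fixed, we see from Lemma \ref{lem:qr} that the same bound holds with $\beta$ and $W$ in place of $\hat\beta_n$ and $W_n$.
The nodes in $[\delta,1-\delta]$ contribute at most $\Delta_n([\delta,1-\delta])$ to $A_n$.
Consequently,
\begin{equation*}
\limsup_{n\to\infty}A_n\le\frac{2(4C\delta+W)}c .
\end{equation*}
Letting $\delta\to0$ and then $T\to\infty$ proves \eqref{e:mean}.
\end{proof}

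\end{document}
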